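\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}

\title[Sharp global well-posedness of KdV-B]{Sharp global well-posedness for the Korteweg--de Vries--Burgers equation on the negative half-line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

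\begin{abstract}
The Korteweg--de Vries--Burgers equation on the negative half-line is studied with Dirichlet and Neumann data at $x=0$. We prove global well-posedness for real data of arbitrary size in $H^s(\R^-)\times H^{(s+1)/3}(0,T)\times H^{s/3}(0,T)$, for every $s\ge-1$ other than $3k+\frac12$ and $3k+\frac32$, $k=0,1,\dots$. The usual compatibility conditions are assumed when $s>\frac12$, and uniqueness holds among limits of regular solutions. The solution map is analytic for $-1\le s<\frac12$. The $H^{-1}$ norm of the solution is bounded by a polynomial in the norm of the data, uniformly in $T$. The index $s=-1$ is sharp for each of the three data separately.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the initial boundary value problem (IBVP) for the Korteweg--de Vries--Burgers (KdV-B) equation on the negative half-line,
\begin{equation}\label{ibvp}
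\begin{cases}
u_t+u_{xxx}-u_{xx}=\frac12(u^2)_x, & x<0,\ 0<t<T,\\
u(x,0)=u_0(x), & x<0,\\
u(0,t)=h(t),\quad u_x(0,t)=g(t), & 0<t<T,
\end{cases}
\end{equation}
with real-valued data. The equation describes weakly nonlinear long waves subject to both dispersion and viscosity \cite{SG}.

On the whole line, Molinet and Ribaud \cite{MR} proved well-posedness of KdV-B in $H^s$ for $s>-1$. Molinet and Vento \cite{MV} reached $H^{-1}$, with an analytic solution map, and showed that this map is discontinuous at the origin below $H^{-1}$. The KdV equation is also well-posed in $H^{-1}(\R)$, by Killip and Visan \cite{KV}, but there the solution map is not even uniformly continuous on bounded sets \cite{CCT}.

Less is known in the presence of a boundary. Bona, Sun and Zhang \cite{BSZ08} proved local well-posedness of KdV-B for $s>-1$ on the positive half-line, where only $u(0,t)$ is prescribed. For KdV, Holmer \cite{H} obtained local results above $s=-\frac34$ on both half-lines, and Cavalcante \cite{C} recently reached $s=-\frac34$ on the positive one. Faminskii \cite{Fa} obtained global results for KdV on the negative half-line in Sobolev spaces of non-negative order. The closest work is that of Esquivel and Rivas \cite[Theorem 2.2]{ER}. They prove that \eqref{ibvp} is well-posed for $s\ge0$, $s\ne3k+\frac12$, when $(u_0,h,g)$ is small in $H^s\times H^{(s+1)/3}\times H^{s/3}$, with a threshold that depends on $T$.

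We remove the smallness assumption and lower the index to the endpoint $s=-1$, where $h\in L^2$ and $g\in H^{-1/3}$. We also show that none of the three exponents can be lowered further. The controllability questions in \cite{ER} are not considered here.

The obstacle to a global theory is visible in the energy identity
\[
\frac12\frac{d}{dt}\int_{-\infty}^0u^2dx+\int_{-\infty}^0u_x^2dx=\frac12g^2+hg+\frac13h^3-h\,u_{xx}(0,t).
\]
On the line, an $H^{-1}$ solution becomes smooth at once and is then continued by the $L^2$ law. Here the boundary supplies rough data at all times, and the right-hand side has no meaning for $s<0$.

We therefore use the Miura--Gardner transformation \cite{M,MGK} with a large parameter. Its use for KdV in $H^{-1}(\R)$ is due to Kappeler, Perry, Shubin and Topalov \cite{KPST} and to Buckmaster and Koch \cite{BK}; see also \cite{KV} for the role of the large parameter. In the energy identity for the new unknown, the largest nonlinear boundary terms cancel. What remains is to pair $g$ with an unknown boundary trace. We estimate this trace by testing the equation against a decaying exponential, as in the global relation of Fokas \cite{Fo}. The estimate closes for large data if this relation is used only above a suitable time frequency.

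Section 2 contains the notation and the main results. Section 3 treats the linear problem, and Section 4 gives the a priori estimate in $H^{-1}$. Well-posedness is proved in Section 5 and sharpness in Section 6. Two elementary lemmas are proved in the appendix.

\section{Notation and main results}

Sobolev spaces on intervals are defined by restriction from $\R$. We write $\|\cdot\|$ for the $L^2$ norm in $x$, $L^pH^s=L^p(0,T;H^s)$, $CH^s=C([0,T];H^s)$ and $\gamma_jv=\partial_x^jv(0,\cdot)$. On either half-line, set
\begin{gather*}
X^s=H^s\times H^{\frac{s+1}3}(0,T)\times H^{\frac s3}(0,T),\\
Y^s=CH^s\cap L^2H^{s+1},\qquad \cR_T=CH^3\cap C^1L^2 .
\end{gather*}

For $|\alpha|<\frac12$, multiplication by the indicator function $\one_I$ of an interval is bounded on $H^\alpha(\R)$, uniformly in $I$ (see \cite[Lemma 4.2]{H}). For such $\alpha$ we identify elements of $H^\alpha(0,T)$ with their extensions by zero. We often use the embeddings $H^{1/3}\subset L^2\cap L^6$, $L^{4/3}\subset H^{-1/3}$ and $L^1\subset H^{-1}$, and the inequality
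\begin{equation}\label{agmon}
\|v\|_{L^\infty}^2\le2\|v\|\,\|v_x\|.
\end{equation}
The latter gives $Y^0\subset L^4L^\infty\cap L^6L^6$.

An index $s\ge-1$ is \emph{admissible} if $s\ne3k+\frac12,\,3k+\frac32$ for $k=0,1,\dots$. Let $\phi_k$ be the value of $\partial_t^ku(\cdot,0)$ computed from the equation:
\[
\phi_0=u_0,\qquad \phi_{k+1}=-\phi_k'''+\phi_k''+\frac12\sum_{j=0}^k\binom kj(\phi_j\phi_{k-j})'.
\]
The data $d=(u_0,h,g)\in X^s$ are \emph{compatible} if
\begin{equation}\label{comp}
\phi_k(0)=h^{(k)}(0)\ \text{ when }3k+\tfrac12<s,\qquad \phi_k'(0)=g^{(k)}(0)\ \text{ when }3k+\tfrac32<s.
\end{equation}
There is no condition if $s<\frac12$.

We use the notion of solution of \cite{BSZ04,ER}. Convergence is required only at the lowest index, which makes the uniqueness class as large as possible in this scale.

\begin{definition}[Mild solution]
A \emph{regular solution} of \eqref{ibvp} is a solution in $\cR_T$. A \emph{mild solution} with data $d\in X^{-1}$ is a limit in $CH^{-1}$ of regular solutions whose data converge to $d$ in $X^{-1}$.
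\end{definition}

We prove two results.

\begin{itemize}
\item Global well-posedness for data of arbitrary size.
\end{itemize}

\begin{theorem}\label{main}
Let $T>0$. For every real $d\in X^{-1}$, the IBVP \eqref{ibvp} has a unique mild solution $u=\Phi(d)$ on $[0,T]$. It has the following properties.
\begin{enumerate}
\item If $s\ge-1$ is admissible and $d\in X^s$ is compatible, then $u\in Y^s$. The map $\Phi$ is Lipschitz from bounded sets of compatible data in $X^s$ into $Y^s$.
\item For $-1\le s<\frac12$, the map $\Phi:X^s\to Y^s$ is real analytic.
\item With a constant $C$ independent of $T$ and $d$,
\begin{equation}\label{uniform}
\sup_{0\le t\le T}\|u(t)\|_{H^{-1}}+\sup_{L\ge1}\frac1L\|u\|_{L^2((-L,0)\times(0,T))}\le C\big(1+\|d\|_{X^{-1}}\big)^{20}.
\end{equation}
\end{enumerate}
\end{theorem}

In particular, $u$ stays bounded in $H^{-1}$ for all time if $h\in L^2(0,\infty)$ and $g\in H^{-1/3}(0,\infty)$. The indices $s=3k+\frac32$, at which the second condition in \eqref{comp} is borderline, are not excluded in the statement of \cite{ER}. At these indices we assert only that $u\in Y^\sigma$ for all $\sigma<s$.

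\begin{itemize}
\item Failure of continuous dependence below $s=-1$, at every point and in each datum.
\end{itemize}

\begin{theorem}\label{sharp}
Let $T>0$ and $d\in X^{-1}$, and choose one of the three components of the data. There are smooth compactly supported data $e_n$, whose other two components vanish, such that $e_n\to0$ in $X^s$ for every $s<-1$, but no subsequence of $\Phi(d+e_n)$ converges to $\Phi(d)$ in $\mathcal D'(\R^-\times(0,T))$.
\end{theorem}

In the proofs we put $q(x,t)=\frac16u(-x,t)$ and rename the data. With $P=\partial_t-\partial_x^3-\partial_x^2$, the problem becomes
\begin{equation}\label{q}
Pq=-6qq_x\quad(x>0),\qquad q(\cdot,0)=q_0,\qquad \gamma_0q=h,\qquad\gamma_1q=g.
\end{equation}
From now on $x\in\R^+$ and $d=(q_0,h,g)$.

Mild solutions satisfy the equation, the initial condition and both boundary conditions in the following weak sense. Let $\varphi\in C_c^\infty([0,\infty)\times[0,T))$ with $\gamma_0\varphi=0$, and let $P'=\partial_t-\partial_x^3+\partial_x^2$. Then
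\begin{equation}\label{weak}
\iint\big(q\,P'\varphi+3q^2\varphi_x\big)\,dx\,dt=-\ell_d(\varphi),
\end{equation}
where
\[
\ell_d(\varphi)=\langle q_0,\varphi(\cdot,0)\rangle+\langle h,\gamma_1\varphi-\gamma_2\varphi\rangle+\langle g,\gamma_1\varphi\rangle .
\]
For regular solutions this is an integration by parts. It passes to the limit by Theorem \ref{main}, since $Y^{-1}\subset L^2L^2$.

\section{Analysis of the linear equation}

\subsection{A relation between the boundary traces}

\begin{lemma}\label{trace}
Let $w\in\cR_{t_1}$ satisfy $w_t-w_{xxx}=f+F_x$ on $[0,t_1]$, with $f\in CL^2$ and $F\in CH^1$. Write
\[
\widehat v(\tau)=\int_0^{t_1}e^{-i\tau t}v(t)\,dt,\qquad \mu=|\tau|^{1/3}e^{i\pi\,\mathrm{sgn}(\tau)/6}.
\]
For every $\Lambda\ge1$ we have, with an absolute constant,
\begin{multline*}
\big\|\mu\,\widehat{\gamma_0w}+\widehat{\gamma_1w}+\mu^{-1}\widehat{\gamma_2w}\big\|_{L^2(|\tau|\ge\Lambda^3)}\lesssim\|w\|_{CL^2}+\|f\|_{L^1L^2}\\
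+\Lambda^{-1}\|\gamma_0F\|_{L^2}+\int_0^\infty e^{-\Lambda x/2}\|F(x,\cdot)\|_{L^2(0,t_1)}\,dx .
\end{multline*}
\end{lemma}

\begin{proof}
For any $\mu$ with $\operatorname{Re}\mu>0$, testing the equation against $e^{-i\tau t-\mu x}$ gives
\begin{multline}\label{global}
\mu^2\widehat{\gamma_0w}+\mu\widehat{\gamma_1w}+\widehat{\gamma_2w}+\widehat{\gamma_0F}\\
=\int_0^\infty e^{-\mu x}\Big[w(x,0)-e^{-i\tau t_1}w(x,t_1)+\widehat f+\mu\widehat F+(\mu^3-i\tau)\widehat w\Big]dx .
\end{multline}
Our choice satisfies $\mu^3=i\tau$ and $\operatorname{Re}\mu\ge|\mu|/2$. Divide \eqref{global} by $\mu$. Since the Laplace transform is bounded on $L^2(\R^+)$, the substitution $|\tau|=\lambda^3$ yields
\[
\int_\R\Big|\mu^{-1}\int_0^\infty e^{-\mu x}v\,dx\Big|^2d\tau\le6\int_0^\infty\Big(\int_0^\infty e^{-\lambda x/2}|v|\,dx\Big)^2d\lambda\lesssim\|v\|^2 .
\]
This bounds the contributions of $w(\cdot,0)$ and $w(\cdot,t_1)$ and, by Minkowski's inequality, that of $f$. For the two terms with $F$, use $|\mu|\ge\Lambda$, Minkowski's inequality and Plancherel's theorem.
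\end{proof}

\subsection{The solution operator}

For $\kappa\ge1$ let $D=2\kappa-\partial_x$. It is an isomorphism from $H^{s+1}(\R^+)$ onto $H^s(\R^+)$, with inverse
\[
D^{-1}f(x)=\int_x^\infty e^{-2\kappa(x'-x)}f(x')\,dx' .
\]
Indeed, this formula applies the multiplier $(2\kappa-i\xi)^{-1}$ to any extension of $f$. Thus $D^{-1}$ commutes with $\partial_x$, and
\begin{equation}\label{Dinv}
\|D^{-1}f\|\le\|f\|_{H^{-1}},\qquad\|D^{-1}f\|\le\tfrac12\kappa^{-1/2}\|f\|_{L^1}.
\end{equation}
For $s=-1,0$, let
\[
\cF^s=H^s\times L^1H^s\times H^{\frac{s+1}3}(0,T)\times H^{\frac s3}(0,T).
\]
The \emph{linear data} of $p\in\cR_T$ are $(p(\cdot,0),Pp,\gamma_0p,\gamma_1p)$. They belong to $\cF^0$, since $\gamma_0p\in C^{1/2}$ by interpolation.

\begin{proposition}\label{lin}
There is a unique bounded operator $\cS:\cF^{-1}\to Y^{-1}$ that recovers every $p\in\cR_T$ from its linear data. It is also bounded from $\cF^0$ to $Y^0$. For $y=(p_0,f,a,b)$, set $w=D^{-1}\cS y$ and $\gamma_1w:=2\kappa\gamma_0w-a$. Then
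\begin{gather}
\|w\|_{Y^0}+\|\gamma_0w\|_{H^{1/3}}+\|\gamma_1w\|_{L^2}\le C\|y\|_{\cF^{-1}},\label{lin1}\\
\|w\|_{Y^1}+\|\gamma_1w\|_{H^{1/3}}+\sup_{\|\vartheta\|_{H^{1/3}}\le1}\|\vartheta\,\gamma_0w\|_{H^{1/3}}\le C\|y\|_{\cF^0}.\label{lin2}
\end{gather}
The constants depend only on $\kappa$ and on an upper bound for $T$.
\end{proposition}

\begin{proof}
The closed operator $\partial_x^3+\partial_x^2$ with domain $\{v\in H^3:v(0)=v'(0)=0\}$ is dissipative in $L^2$. So is its adjoint $-\partial_x^3+\partial_x^2$, with domain $\{v\in H^3:v(0)=0\}$. Hence it generates a contraction semigroup. After subtracting $a(t)+xb(t)$ times a cutoff in $x$, we see that every $y$ with $C_c^\infty$ components is the linear data of some $p\in\cR_T$. Such $y$ are dense in $\cF^{-1}$ and $\cF^0$. It therefore suffices to prove the estimates for $p\in\cR_T$.

In this case $w=D^{-1}p$ satisfies
\[
Pw=D^{-1}f,\qquad\gamma_1w=2\kappa\gamma_0w-a,\qquad\gamma_2w=2\kappa\gamma_1w-b
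\]
with classical traces. Multiplication by $w$ gives
\[
\frac12\frac d{dt}\|w\|^2+\|w_x\|^2+2\kappa(\kappa+1)(\gamma_0w)^2=\frac12a^2+(a+b)\gamma_0w+\int wD^{-1}f\,dx .
\]
Let $E=\|w\|_{CL^2}+\|w_x\|_{L^2L^2}+\|\gamma_0w\|_{L^2}$. Then
\[
E^2\lesssim\|y\|_{\cF^{-1}}\big(\|y\|_{\cF^{-1}}+E+\|\gamma_0w\|_{H^{1/3}}\big).
\]
Lemma \ref{trace}, with $\Lambda=1$ and $F=w_x$, gives $\|\gamma_0w\|_{H^{1/3}}\lesssim E+\|y\|_{\cF^{-1}}$. This proves \eqref{lin1}.

Similarly,
\[
\frac12\frac d{dt}\|p\|^2+\|p_x\|^2=\frac12b^2-ab-a\gamma_2p+\int pf\,dx .
\]
Apply Lemma \ref{trace} to $p$, with $F=p_x$, for $|\tau|\ge1$, and use \eqref{global} with $\mu=1$ for $|\tau|\le1$. We get $\|\gamma_2p\|_{H^{-1/3}}\lesssim\|p\|_{Y^0}+\|y\|_{\cF^0}$. Consequently
\[
\|p\|_{Y^0}+\|\gamma_2p\|_{H^{-1/3}}\lesssim\|y\|_{\cF^0}.
\]
Together with \eqref{lin1}, this bounds the first two terms in \eqref{lin2}.

For the last term, note that $|w(0,0)|\lesssim\|p_0\|$ and
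\[
\partial_t\gamma_0w=(2\kappa+1)\gamma_2w-\gamma_2p+\gamma_0D^{-1}f\in H^{-1/3}+L^1.
\]
So $\gamma_0w\in H^{2/3}(0,T)+W^{1,1}(0,T)$, with norm $\lesssim\|y\|_{\cF^0}$. Functions in $H^{2/3}$ are multipliers of $H^{1/3}$. So are functions in $W^{1,1}$, since they are superpositions of the indicators $\one_{(t',T)}$.
\end{proof}

By density, the restriction of $\cS y$ to $[t_1,t_2]$ is the solution on that interval with initial value $(\cS y)(t_1)$ and the restricted $f,a,b$. In particular, $\cS$ is causal.

\subsection{Higher regularity}

For $s\ge0$, set
\[
\cH^s=L^2H^s\cap H^{s/3}(0,T;L^2),\qquad Z^s=CH^s\cap\cH^{s+1}\subset Y^s .
\]
Write $\tau=\lambda^3$ with $\lambda\in\R$, and $W=1+|\xi|+|\lambda|$. Then $\cH^s$ consists of the restrictions of functions $v$ on $\R^2$ whose space-time Fourier transform satisfies $W^s\widetilde v\in L^2(d\xi\,d\tau)$.

\begin{proposition}\label{high}
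Let $s\ge0$ be admissible, $d\in X^s$ and $F\in\cH^s$. Assume that \eqref{comp} holds with $\phi_k$ replaced by
\[
\psi_0=q_0,\qquad\psi_{k+1}=\psi_k'''+\psi_k''+\partial_x\partial_t^kF(\cdot,0).
\]
Then $\|\cS(q_0,F_x,h,g)\|_{Z^s}\le C_{s,T}\big(\|d\|_{X^s}+\|F\|_{\cH^s}\big)$.
\end{proposition}

\begin{proof}
\emph{The problem on the line.} Let $\cV^s$ be the space of functions on $\R^2$ with norm $\|W^{s+1}\langle\xi+\lambda\rangle\widetilde v\|_{L^2}$. For $j=0,1$,
\[
\int\frac{d\tau}{W^{2s+2}\langle\xi+\lambda\rangle^2}\lesssim\langle\xi\rangle^{-2s},\qquad
\int\frac{\xi^{2j}\,d\xi}{W^{2s+2}\langle\xi+\lambda\rangle^2}\lesssim\langle\lambda\rangle^{2j-2s-2}.
\]
By the Cauchy--Schwarz inequality, $\cV^s\subset C_tH^s$ and $\gamma_j:\cV^s\to H^{(s+1-j)/3}$ is bounded. Moreover, $|\tau+\xi^3|\ge\frac12|\xi+\lambda|(\xi^2+\lambda^2)$, so the symbol of $P+1$ satisfies
\begin{equation}\label{symbol}
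|i(\tau+\xi^3)+\langle\xi\rangle^2|\gtrsim W^2\langle\xi+\lambda\rangle .
\end{equation}

Extend $e^{-t}F$ to a function $F^*$ on $\R^2$, and $q_0$ to a function $q_0^*$ on $\R$, with comparable norms. By \eqref{symbol}, $v_1=(P+1)^{-1}F^*_x$ belongs to $\cV^s$. Put $\psi=q_0^*-v_1(\cdot,0)\in H^s(\R)$. Choose a Schwartz function $\eta$ with $\eta(t)=e^{-t}$ for $t\ge0$, and let $v_2$ have spatial Fourier transform $e^{-it\xi^3}\eta(t\langle\xi\rangle^2)\widehat\psi(\xi)$. With $\zeta=(\tau+\xi^3)/\langle\xi\rangle^2$, we have
\[
\widetilde v_2=\langle\xi\rangle^{-2}\widehat\eta(\zeta)\widehat\psi(\xi),\qquad
W^{s+1}\langle\xi+\lambda\rangle\lesssim\langle\xi\rangle^{s+1}\langle\zeta\rangle^{s+2},
\]
the inequality by \eqref{symbol}. Hence $\|v_2\|_{\cV^s}\lesssim\|\psi\|_{H^s}$.

The restriction of $v=e^t(v_1+v_2)$ to $\R^+\times(0,T)$ obeys the desired bound. It equals $\cS(q_0,F_x,\gamma_0v,\gamma_1v)$: this is clear for Schwartz $F^*$ and $q_0^*$, and follows in general by continuity in $\cF^{-1}$.

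\emph{The boundary correction.} It remains to estimate $z=\cS(0,0,a,b)$, where $a=h-\gamma_0v$ and $b=g-\gamma_1v$. If $3k+j+\frac12<s$, then $\partial_t^k\partial_x^j$ maps $\cV^s$ into $\cV^{s-3k-j}\subset C(\R^2)$, and the equation gives $\partial_t^k\partial_x^jv(0,0)=\psi_k^{(j)}(0)$. By the compatibility assumption and the admissibility of $s$, the extensions of $a,b$ by zero to $t<0$ belong to $H^{(s+1)/3}(-\infty,T)$ and $H^{s/3}(-\infty,T)$, with controlled norms \cite[Chapter 1]{LM}.

Spaces of such pairs, supported in $t\ge0$, form an interpolation scale. It is thus enough to bound $z$ when $s=3k$. For $k=0$, Proposition \ref{lin} gives $z\in Y^0$ and $z_t\in L^2H^{-2}$, whence $z\in H^{1/3}(0,T;L^2)$. For general $k$, translation invariance in time gives
\[
\partial_t^jz=\cS(0,0,a^{(j)},b^{(j)})\in Z^0,\qquad j\le k .
\]
The spatial derivatives are then estimated successively from $z_{xxx}+z_{xx}=z_t$.
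\end{proof}

\section{The a priori estimate in $H^{-1}$}

The transformation we use is $q=Dr+r^2$. Its derivative at $r$ is $L_r=D+2r$.

\begin{lemma}\label{Lr}
For $r\in L^2$ and $s=-1,0$, the operator $L_r:H^{s+1}\to H^s$ is invertible. The map $r\mapsto L_r^{-1}$ is analytic, and it is bounded and Lipschitz on bounded subsets of $L^2$. Moreover,
\begin{equation}\label{Lr1}
\|L_r^{-1}f\|\le e^{\|r\|^2/\kappa}\kappa^{-1/2}\|f\|_{L^1}.
\end{equation}
\end{lemma}

\begin{proof}
For $x<x'$ we have $2|\int_x^{x'}r|\le\kappa(x'-x)+\|r\|^2/\kappa$. Hence no non-zero solution of $L_rv=0$ lies in $L^2$. For $f\in L^1+L^2$, the function
\[
v(x)=\int_x^\infty\exp\Big(-2\kappa(x'-x)-2\int_x^{x'}r\Big)f(x')\,dx'
\]
solves $L_rv=f$, and the kernel is at most $e^{\|r\|^2/\kappa}e^{-\kappa(x'-x)}$. This gives $v\in L^2\cap L^\infty$ and \eqref{Lr1}. If $f\in L^2$, the equation gives $v\in H^1$. For $f\in H^{-1}$, take $v=D^{-1}f-2L_r^{-1}(rD^{-1}f)$. The remaining assertions follow from the Neumann series and the resolvent identity.
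\end{proof}

All constants in the rest of this section are absolute. In particular, they do not depend on $T$ or $\kappa$.

\begin{proposition}\label{apriori}
There is $C_0$ with the following property. Let $q$ be a regular solution of \eqref{q} with data $d$. Put $B=1+\|d\|_{X^{-1}}$ and let $\kappa\ge C_0B^{18}$. Then $q=Dr+r^2$ for some $r\in CH^4\cap C^1H^1$, which satisfies
\begin{equation}\label{req}
Pr=-6(r^2+2\kappa r)r_x+m,\qquad m=2L_r^{-1}(r_x^2),
\end{equation}
and
\begin{equation}\label{rbound}
\|r\|_{CL^2}+\|r_x\|_{L^2L^2}+\kappa\|\gamma_0r\|_{L^2}\lesssim B^2 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the new unknown.} By \eqref{Dinv}, the map $r\mapsto D^{-1}(q_0-r^2)$ is a contraction of the ball $\|r\|\le2B$ when $\kappa\ge16B^2$. Let $r_0$ be its fixed point, and solve the ordinary differential equation
\[
r_t=L_r^{-1}q_t,\qquad r(0)=r_0
\]
in $L^2$. By Lemma \ref{Lr}, the solution can be continued as long as $\|r(t)\|$ stays bounded. It satisfies $q=Dr+r^2=L_{r/2}\,r$, so $r$ and $r_t$ are continuous in $H^1$. The relation $r_x=2\kappa r+r^2-q$ then shows that $r$ is continuous in $H^4$. Equation \eqref{req} follows from Miura's identity with the viscous term included:
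\[
Pq+6qq_x=L_r\big(Pr+6(r^2+2\kappa r)r_x\big)-2r_x^2 .
\]

\emph{Step 2: the energy identity.} Write $\rho=\gamma_0r$ and $\rho_j=\gamma_jr$. The boundary conditions become
\begin{equation}\label{rbc}
\rho_1=2\kappa\rho+\rho^2-h,\qquad\rho_2=2(\kappa+\rho)\rho_1-g .
\end{equation}
Multiplication of \eqref{req} by $r$ gives
\[
\frac12\frac d{dt}\|r\|^2+\|r_x\|^2=\Big[-\rho\rho_2+\frac12\rho_1^2+\frac32\rho^4+4\kappa\rho^3\Big]-\rho\rho_1+\int rm\,dx .
\]
By \eqref{rbc}, the terms $\rho^4$ and $\kappa\rho^3$ cancel, and the bracket equals $-2\kappa^2\rho^2+h\rho^2+\frac12h^2+g\rho$. Therefore
\begin{equation}\label{energy}
\frac12\frac d{dt}\|r\|^2+\|r_x\|^2+2\kappa(\kappa+1)\rho^2=\frac12h^2+h\rho+h\rho^2-\rho^3+g\rho+\int rm\,dx .
\end{equation}

\emph{Step 3: the bootstrap assumption.} Let $E=E(t)$ be the left-hand side of \eqref{rbound} computed on $[0,t]$, and let
\[
N=\sup_{t_1\le t}\|\one_{(0,t_1)}\rho\|_{H^{1/3}}.
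\]
All time norms below are taken on $(0,t)$. Suppose that
\begin{equation}\label{boot}
E+\|\rho\|_{L^6}\le\kappa^{1/6}.
\end{equation}
If $C_0$ is large, this holds for small $t$. It implies $\|\rho\|_{L^2}\le\kappa^{-5/6}$, and by interpolation $\|\rho\|_{L^3}\le1$ and $\|\rho\|_{L^4}\le1$. By \eqref{Lr1},
\[
(1+E)\|m\|_{L^1L^2}\lesssim\kappa^{-1/2}(1+E)E^2\lesssim1 .
\]
Integration of \eqref{energy} now yields
\begin{equation}\label{E}
E^2\lesssim B^2+BN .
\end{equation}

\emph{Step 4: the trace.} Let $K\ge1$ and $\Lambda=K\kappa$. For $t_1\le t$, apply Lemma \ref{trace} to $r$ with
\[
f=m,\qquad F=r_x-2r^3-6\kappa r^2 .
\]
From \eqref{rbc} we have $\|\rho_1\|_{L^2}\lesssim B+E$ and
\[
\|\mu^{-1}\widehat{\rho_2}\|_{L^2(|\tau|\ge\Lambda^3)}\lesssim\frac\kappa\Lambda\|\rho_1\|_{L^2}+\|\rho\rho_1\|_{L^{4/3}}+B\lesssim B+E .
\]
Next,
\[
\Lambda^{-1}\|\gamma_0F\|_{L^2}\lesssim\Lambda^{-1}\big(\|\rho_1\|_{L^2}+\|\rho\|_{L^6}^3+\kappa\|\rho\|_{L^4}^2\big)\lesssim B+E .
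\]
Inequality \eqref{agmon} gives $\|r^3\|_{L^2L^2}\le2E^3$ and $\sup_x\|r^2(x,\cdot)\|_{L^2}\le2E^2$. Hence
\[
\int_0^\infty e^{-\Lambda x/2}\|F(x,\cdot)\|_{L^2}\,dx\lesssim\Lambda^{-1/2}(E+E^3)+\frac\kappa\Lambda E^2\lesssim1+\frac{E^2}K .
\]
The frequencies $|\tau|\le\Lambda^3$ contribute at most $C\Lambda\|\rho\|_{L^2}\le CKE$ to $N$. Altogether,
\begin{equation}\label{N}
N\lesssim B+KE+\frac{E^2}K .
\end{equation}

\emph{Step 5: conclusion.} Insert \eqref{N} in \eqref{E}, and take $K$ to be a large constant multiple of $B$. The term $BE^2/K$ is absorbed, and we obtain $E\lesssim B^2$ and $N\lesssim B^3$. Since $\|\rho\|_{L^6}\lesssim N$, the left-hand side of \eqref{boot} is at most $CB^3$. This is at most $\frac12\kappa^{1/6}$ if $C_0$ is large. By continuity in $t$, \eqref{boot} holds as long as $r$ exists. Hence $r$ exists on $[0,T]$ and satisfies \eqref{rbound}.
\end{proof}

Take $\kappa=C_0B^{18}$. From $q=2\kappa r+r^2-r_x$ and $\|r\|_{L^2(0,L)}\le L^{1/2}|\rho|+L\|r_x\|$, we get, for $L\ge1$,
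\begin{equation}\label{qbound}
\|q\|_{CH^{-1}}+L^{-1}\|q\|_{L^2((0,L)\times(0,T))}\lesssim\kappa E+E^2\lesssim B^{20}.
\end{equation}

\section{Well-posedness of the non-linear problem}

\subsection{Solutions with data in $X^0$}

We call $q\in Y^0$ an \emph{$L^2$ solution} if
\begin{equation}\label{duh}
q=\cS(q_0,-6qq_x,h,g).
\end{equation}
We have $\|vw_x\|_{L^1L^2}\lesssim T^{1/4}\|v\|_{Y^0}\|w\|_{Y^0}$. By Proposition \ref{lin} and the contraction principle, each $d\in X^0$ has a unique $L^2$ solution on a time interval determined by $\|d\|_{X^0}$. It can be continued as long as $\|q(t)\|$ stays bounded.

\begin{lemma}\label{persist}
Let $s\ge0$ be admissible. An $L^2$ solution $q$ on $[0,T]$ with compatible data $d\in X^s$ belongs to $Z^s$. If $\tilde q$ is another such solution, with data $\tilde d$, then
\[
\|q-\tilde q\|_{Z^s}\le C\big(\|d-\tilde d\|_{X^s}+\|q-\tilde q\|_{Y^0}\big).
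\]
Here $C$ depends only on $s$, $T$, and bounds for $d,\tilde d$ in $X^s$ and for $q,\tilde q$ in $Y^0$.
\end{lemma}

\begin{proof}
Put $F=-3q^2$. Since $F\in\cH^0$, Proposition \ref{high} gives $q\in Z^0$. Suppose that $q\in Z^\sigma$, and let $\sigma'\le\min(s,\sigma+\frac18)$ be admissible. By Lemma \ref{product}, $F\in\cH^{\sigma'}$. If $3k+\frac12<\sigma'$, then $3k<\sigma$, and the equation gives $\psi_k=\partial_t^kq(\cdot,0)$. Thus the compatibility assumption of Proposition \ref{high} is exactly that of the non-linear problem, and $q\in Z^{\sigma'}$. We reach $s$ in finitely many steps. The same steps, with $F=-3(q+\tilde q)(q-\tilde q)$, bound the difference.
\end{proof}

\subsection{The transformed problem}

Fix $\kappa\ge1$. For $y,z\in\cF^{-1}$, put $r=D^{-1}\cS y$ and $w=D^{-1}\cS z$, and define
\begin{gather*}
\cA(y)z=\big(-rw|_{t=0},\ DG,\ -\gamma_0r\,\gamma_0w,\ -2\gamma_0r\,\gamma_1w\big),\\
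G=-6(r^2+2\kappa r)w_x+2L_r^{-1}(r_xw_x).
\end{gather*}
This is linear in $z$. If $q$ and $r$ are as in Proposition \ref{apriori}, and $y$ denotes the linear data of $Dr=q-r^2\in\cR_T$, then
\begin{equation}\label{fix}
y-\cA(y)y=\iota d,\qquad\text{where }\iota d=(q_0,0,h,g).
\end{equation}

To compare two solutions, let $\tilde y\in\cF^{-1}$ and $\tilde r=D^{-1}\cS\tilde y$, and define
\begin{gather*}
\cB(y,\tilde y)z=\cA(y)z+\big(-w\tilde r|_{t=0},\ D\tilde G,\ -\gamma_0w\,\gamma_0\tilde r,\ -2\gamma_0w\,\gamma_1\tilde r\big),\\
\tilde G=-6(r+\tilde r+2\kappa)w\tilde r_x+2L_r^{-1}(w_x\tilde r_x)-4L_r^{-1}\big(wL_{\tilde r}^{-1}(\tilde r_x^2)\big).
\end{gather*}
The resolvent identity shows that
\begin{equation}\label{diff}
\cA(y)y-\cA(\tilde y)\tilde y=\cB(y,\tilde y)(y-\tilde y).
\end{equation}

The next proposition needs no smallness. Its bounds involve only the weaker norm of $y$, even when $s=0$.

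\begin{proposition}\label{inv}
For $s=-1,0$, the map $\cA:\cF^{-1}\to\cL(\cF^s)$ is analytic and Lipschitz on bounded sets. If $\|y\|_{\cF^{-1}},\|\tilde y\|_{\cF^{-1}}\le M$, then $\Id-\cA(y)$ is invertible on $\cF^{-1}$ and on $\cF^0$, and $\Id-\cB(y,\tilde y)$ is invertible on $\cF^{-1}$. The inverses are bounded in terms of $M$, $\kappa$ and an upper bound for $T$.
\end{proposition}

\begin{proof}
Constants in this proof depend on these three quantities. For an interval $I\subset(0,T)$, put
\begin{gather*}
\Pi_I(p_0,f,a,b)=(0,\one_If,\one_Ia,\one_Ib),\\
\varepsilon_y(I)=\|r\|_{L^2(I;H^1)}+\|\one_I\gamma_0r\|_{H^{1/3}}+\|\gamma_1r\|_{L^2(I)}.
\end{gather*}

\emph{Step 1: local bounds.} We claim that
\begin{equation}\label{small}
\|\Pi_I\cA(y)\|_{\cL(\cF^s)}\lesssim\varepsilon_y(I),\qquad
\|\Pi_I\cB(y,\tilde y)\|_{\cL(\cF^{-1})}\lesssim\varepsilon_y(I)+\varepsilon_{\tilde y}(I).
\end{equation}
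By \eqref{agmon}, $\|r^2+2\kappa r\|_{L^\infty}\lesssim\|r\|_{H^1}$. With Lemma \ref{Lr} we obtain, for almost every $t$,
\begin{align*}
\|G\|&\lesssim\|r\|_{H^1}\|w_x\|,\\
\|G\|_{H^1}&\lesssim\|r\|_{H^1}\big(\|w\|_{H^2}+\|r\|_{L^\infty}\|w_x\|_{L^\infty}\big),\\
\|\tilde G\|&\lesssim\|\tilde r_x\|\big(\|r+\tilde r\|_{L^\infty}\|w\|_{L^\infty}+\|w\|_{H^1}+\|w\|\,\|\tilde r_x\|\big).
\end{align*}
Since $Y^0\subset L^4L^\infty$, the last factors in these three lines are bounded in $L^2(0,T)$ by $C\|w\|_{Y^0}$, $C\|w\|_{Y^1}$ and $C\|w\|_{Y^0}$, respectively. This proves \eqref{small} for the second components.

For $s=-1$, the boundary components are bounded by \eqref{lin1} and
\[
L^4\cdot L^4\subset L^2,\qquad L^4\cdot L^2\subset L^{4/3}\subset H^{-1/3}.
\]
For $s=0$, estimate \eqref{lin2} gives
\[
\|\one_I\gamma_0r\,\gamma_0w\|_{H^{1/3}}+\|\one_I\gamma_0r\,\gamma_1w\|_{L^2}\lesssim\|\one_I\gamma_0r\|_{H^{1/3}}\|z\|_{\cF^0}.
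\]
This proves the claim.

The first components are bounded because $L^2\cdot H^{s+1}\subset H^s$. The same estimates show that $\cA$ is built from bounded multilinear maps and from $r\mapsto L_r^{-1}$, acting at each time on $r\in CL^2$. By Lemma \ref{Lr}, $\cA$ is analytic and Lipschitz on bounded sets. Likewise $\cB$ is continuous.

\emph{Step 2: a partition.} By \eqref{lin1}, the function
\[
1+\|r(t)\|_{H^1}^2+|\gamma_1r(t)|^2+|\gamma_0r(t)|^6+\int_0^T\frac{|\gamma_0r(t)-\gamma_0r(t')|^2}{|t-t'|^{5/3}}\,dt'
\]
has integral $\lesssim1$ over $(0,T)$. By Lemma \ref{cut}, $\varepsilon_y(I)$ is small when the integral of this function over $I$ is small. The same holds for $\tilde y$. We can therefore split $(0,T)$ into consecutive intervals $I_1,\dots,I_n$, with $n\lesssim1$, on each of which the operator norms in \eqref{small} are at most $\frac12$.

\emph{Step 3: inversion.} Let $\Pi_0$ be the projection onto the first component. By causality, $\Id-\cA(y)$ and $\Id-\cB(y,\tilde y)$ are block lower triangular with respect to
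\[
\Id=\Pi_0+\Pi_{I_1}+\dots+\Pi_{I_n}.
\]
Their first diagonal blocks are $L_{r_0/2}D^{-1}$ and $L_{(r_0+\tilde r_0)/2}D^{-1}$, where $r_0,\tilde r_0$ are the initial values of $r,\tilde r$. These are invertible by Lemma \ref{Lr}. The other diagonal blocks are inverted by Neumann series. Forward substitution completes the proof.
\end{proof}

For $y\in\cF^{-1}$ and $r=D^{-1}\cS y$, define the linear operator
\[
\cG(y)d=(D+r)D^{-1}\cS\,\big(\Id-\cA(y)\big)^{-1}\iota d .
\]
Multiplication maps $Y^0\times Y^{s+1}$ boundedly into $Y^s$ for $s=-1,0$. By Proposition \ref{inv}, $\cG$ is analytic and Lipschitz on bounded sets, with values in $\cL(X^{-1},Y^{-1})\cap\cL(X^0,Y^0)$. By interpolation of linear operators,
\begin{equation}\label{G}
\cG:\cF^{-1}\to\cL(X^s,Y^s)\ \text{ is analytic and Lipschitz on bounded sets}
\end{equation}
for every $s\in[-1,0]$.

\subsection{Proof of Theorem \ref{main}}

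\emph{Estimates for regular solutions.} Let $U$ be the open ball of radius $R$ in $X^{-1}$, and take $\kappa=C_0(1+R)^{18}$. Let $q$ be a regular solution with data $d\in U$, and let $r$ and $y$ be as in \eqref{fix}. By \eqref{rbound}, $r$ is bounded in $Y^0$, hence $\gamma_0r$ is bounded in $L^4$. By \eqref{rbc}, $\gamma_1r$ is bounded in $L^2$, and by \eqref{req}, $\|Pr\|\le C\|r\|_{H^1}^2$. Therefore $\|y\|_{\cF^{-1}}\le M$, where $M$ depends only on $R$ and an upper bound for $T$.

Since $q=(D+r)r$, equation \eqref{fix} gives
\begin{equation}\label{rep}
q=\cG(y)d,\qquad\|q\|_{Y^0}\le C\|d\|_{X^0}.
\end{equation}
For a second regular solution with data $\tilde d\in U$, \eqref{diff} and Proposition \ref{inv} give
\begin{equation}\label{lip}
\|y-\tilde y\|_{\cF^{-1}}\le C\|d-\tilde d\|_{X^{-1}}.
\end{equation}
These constants also depend only on $R$ and an upper bound for $T$.

\emph{Smooth data.} Suppose that the components of $d$ lie in $C_c^\infty(\R^+)$ and $C_c^\infty(0,T)$. Such data are compatible. By Lemma \ref{persist} with $s=3$, the $L^2$ solution is regular on every compact subinterval of its interval of existence. By \eqref{rep}, its $L^2$ norm stays bounded. It is therefore a regular solution on all of $[0,T]$. These data are dense in $X^s$ for $-1\le s\le0$.

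\emph{The range $-1\le s\le0$.} By \eqref{lip}, the map $d\mapsto y$ extends to a Lipschitz map $y:U\to\cF^{-1}$, which still satisfies \eqref{fix}. The left-hand side of \eqref{fix} is analytic in $y$, and its derivative $\Id-\cB(y,y)$ is invertible. By the analytic inverse function theorem, $y(d)$ is analytic on $U$. Define
\[
\Phi(d)=\cG(y(d))d .
\]
By \eqref{G}, this map is analytic from $U\cap X^s$ to $Y^s$, and Lipschitz on bounded subsets. By \eqref{rep}, every regular solution with data $d\in U$ equals $\Phi(d)$. By density, the definitions for different $R$ agree.

It follows that $\Phi(d)$ is a mild solution. It is the only one, because any sequence of regular solutions whose data tend to $d$ converges to $\Phi(d)$. Estimate \eqref{uniform} follows from \eqref{qbound} by passing to the limit.

\emph{The range $s>0$.} For $d\in X^0$, the function $\Phi(d)$ satisfies \eqref{duh}, by density and continuity in $Y^0$. Lemma \ref{persist} then gives assertion (1). For $s<\frac12$ there are no compatibility conditions. Each step in the proof of that lemma then composes the previous map with a bounded quadratic map and a bounded linear map. Analyticity is preserved, which gives assertion (2). \qed

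\section{Sharpness of the index $s=-1$}

As on the line \cite{MR,MV}, continuity fails because high frequencies produce a low-frequency output. We detect this directly from the weak formulation, so that no smallness is needed.

\begin{proof}[Proof of Theorem \ref{sharp}]
Fix non-zero real functions $\chi\in C_c^\infty(0,1)$ and $\theta\in C_c^\infty(0,T/2)$. Let $e_n$ be one of
\[
\big(n\chi(x)\cos nx,\,0,\,0\big),\qquad\big(0,\,\theta(t)\cos n^3t,\,0\big),\qquad\big(0,\,0,\,n\theta(t)\cos n^3t\big).
\]
In each case $\|e_n\|_{X^s}\le C_sn^{s+1}$. Put $q=\Phi(d)$ and $v_n=\Phi(d+e_n)-q$. By Theorem \ref{main}, $v_n$ is bounded in $L^2L^2$, and \eqref{weak} gives
\begin{equation}\label{wdiff}
\iint v_n\big(P'\varphi+3(2q+v_n)\varphi_x\big)\,dx\,dt=-\ell_{e_n}(\varphi).
\end{equation}

Suppose that $v_n\to0$ in $\mathcal D'$ along a subsequence. Then $v_n\rightharpoonup0$ in $L^2L^2$. For fixed $\varphi$ we have $\ell_{e_n}(\varphi)\to0$, and so $\iint v_n^2\varphi_x\to0$.

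Let $Q=[0,1]\times[0,T/2]$. Choose $\zeta\in C_c^\infty([0,T))$ with $0\le\zeta\le1$ and $\zeta=1$ on $[0,T/2]$. Given $\epsilon>0$, choose $\psi\in C_c^\infty([0,\infty))$ with $\psi(x)=x$ on $[0,1]$ and $\psi'\ge-\epsilon$ everywhere. The test function $\varphi=\psi(x)\zeta(t)$ shows that $\limsup\|v_n\|_{L^2(Q)}^2\le C\epsilon$. Thus $v_n\to0$ strongly in $L^2(Q)$.

By \eqref{wdiff}, it follows that $\ell_{e_n}(\varphi_n)\to0$ for every sequence of test functions, real or complex, supported in $Q$ and satisfying
\begin{equation}\label{tests}
\gamma_0\varphi_n=0,\qquad\|P'\varphi_n\|_{L^2L^2}+\|\partial_x\varphi_n\|_{L^\infty}\lesssim1 .
\end{equation}
We contradict this in each case.

For the first sequence, take
\[
\varphi_n=n^{-1}\chi(x)\zeta(n^2t)e^{i(nx-n^3t)},\qquad n\ge2 .
\]
The exponential is annihilated by $\partial_t-\partial_x^3$. Hence $P'\varphi_n=O(n)$, with support of measure $O(n^{-2})$, and \eqref{tests} holds. However, $\ell_{e_n}(\varphi_n)\to\frac12\int\chi^2\ne0$.

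For the other two sequences, let $\omega=e^{i\pi/6}$, and let $\beta\in C_c^\infty([0,1))$ equal $1$ near $0$. Take
\[
\varphi_n=n^{-2}\beta(x)\theta(t)e^{-in^3t}\big(e^{inx}-e^{-n\omega x}\big).
\]
Both $e^{-in^3t+inx}$ and $e^{-in^3t-n\omega x}$ are annihilated by $\partial_t-\partial_x^3$. Hence $P'\varphi_n=O(1)$, and \eqref{tests} holds. The traces are
\[
\gamma_1\varphi_n=n^{-1}(i+\omega)\theta e^{-in^3t},\qquad\gamma_2\varphi_n=-(1+\omega^2)\theta e^{-in^3t}.
\]
So $\ell_{e_n}(\varphi_n)$ tends to $\frac12(1+\omega^2)\int\theta^2$ for the second sequence, and to $\frac12(i+\omega)\int\theta^2$ for the third. Neither limit is zero.
\end{proof}

\appendix

\section{Useful results}

\begin{lemma}\label{product}
For every $\sigma\ge0$, multiplication is bounded from $Z^\sigma\times Z^\sigma$ to $\cH^{\sigma+1/8}$.
\end{lemma}

\begin{proof}
Let $\sigma\le\frac18$, and let $\delta$ be a forward difference of step $\epsilon$ in $x$ or $\epsilon^3$ in $t$. Since $Z^0\subset\cH^1\cap L^6L^6$, we have, with space-time norms,
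\[
\|\delta v\|_{L^3}\le\|\delta v\|_{L^2}^{1/2}\|\delta v\|_{L^6}^{1/2}\lesssim\epsilon^{1/2}\|v\|_{Z^0}.
\]
H\"older's inequality gives $\|\delta(vw)\|_{L^2}\lesssim\epsilon^{1/2}\|v\|_{Z^0}\|w\|_{Z^0}$. Hence $vw\in\cH^{1/4}$.

Let $\sigma>\frac18$. The set $\{W\le R\}$ has measure $O(R^4)$ in the $(\xi,\tau)$ plane. A dyadic decomposition gives
\[
W^{-2\sigma-2}*W^{-2\sigma-2}\lesssim\big(W^{-2\sigma-2}+W^{-4\sigma}\big)\log(2W)\lesssim W^{-2\sigma-1/4}.
\]
By the Cauchy--Schwarz inequality in frequency, $\cH^{\sigma+1}\cdot\cH^{\sigma+1}\subset\cH^{\sigma+1/8}$.
\end{proof}

\begin{lemma}\label{cut}
For every interval $I$ of length at most $1$,
\[
\|\one_I\rho\|_{H^{1/3}(\R)}^2\lesssim\iint_{I\times I}\frac{|\rho(t)-\rho(t')|^2}{|t-t'|^{5/3}}\,dt\,dt'+\|\rho\|_{L^6(I)}^2 ,
\]
with an absolute constant.
\end{lemma}

\begin{proof}
For $I=(0,1)$, this follows from the boundedness of extension by zero on $H^{1/3}(0,1)$. If the left-hand side is replaced by the homogeneous seminorm, all three terms scale in the same way, so that version holds for every $I$. Finally, $\|\rho\|_{L^2(I)}\le\|\rho\|_{L^6(I)}$.
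\end{proof}

\end{document}
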